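\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mmse}{\operatorname{mmse}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]

\begin{document}
\begin{frontmatter}
\title{On the MMSE Estimation of Sums and Norms from Independent Measurements of Unknown Origin: Additive Estimators and the $\chi^2$ Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the entries of a vector are lost or scaled at unknown positions, the minimum mean square error (MMSE) estimator of its energy averages over every possible arrangement. We bound what is lost by using instead an additive estimator, which applies one function to each measurement and sums the results. Consider $n$ independent branches with known laws, each producing a summand and an output, with the outputs observed in random order. The laws may all be different, and the alphabet may be infinite. Let $\kappa-1$ be the $\chi^2$ capacity of the output laws. We prove that the best additive estimator exceeds the MMSE of the sum by at most $C\kappa^2$ if its single-letter residuals are bounded by $1$, and by at most $C\kappa^3$ if the summands lie in $[0,1]$. The constant $C$ is absolute, and both exponents are optimal. No spectral gap, common support or smoothness is assumed. As an application, we determine the MMSE of the norm of a standard Gaussian vector, observed in white Gaussian noise through known gains in unknown order, up to an error $O(n^{-1/2}+\kappa^3n^{-1}\log^2n)$. Here $\kappa$ grows at most logarithmically with the peak signal-to-noise ratio.
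\end{abstract}
\end{frontmatter}

\section{Introduction}
Our starting point is the estimation of $\|\bm X\|_2$ from
\begin{align}\label{eq:gain}
\bm Y=\bm{BX}+\bm N,\qquad \bm B=\diag(b_{\tau(1)},\dots,b_{\tau(n)}),
\end{align}
where $\bm X\sim\mathcal N(\bm0,\bm I_n)$, $\bm N\sim\mathcal N(\bm0,\sigma^2\bm I_n)$ and the uniformly random permutation $\tau$ are independent. The gains $b_1,\dots,b_n$ are known, but $\tau$ is not. The difficulty is that the observer cannot tell which gain produced which measurement. We therefore study the general model
\begin{align}\label{eq:model}
T=\sum_{i=1}^nF_i,\qquad \bm Y=(O_{\tau(1)},\dots,O_{\tau(n)}).
\end{align}
The pairs $(F_i,O_i)$, called \emph{branches}, have known laws and are independent of each other and of $\tau$. The summands $F_i$ are real and square integrable, and the outputs $O_i$ lie in a standard Borel space. The task is to estimate $T$ from $\bm Y$. Taking $F_i=X_i^2$ and $O_i=b_iX_i+N_i$ gives the joint law of $(\|\bm X\|_2^2,\bm Y)$ in~\eqref{eq:gain}. Observations of this form also arise in sensing with unlabeled samples~\cite{wang} and in the shuffle model of privacy~\cite{shvets}.

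Dytso et al.~\cite{dytso} found the MMSE estimator of the norm when all gains equal $1$. Mukhopadhyay~\cite{mukho} introduced the case of $K$ unit gains and $n-K$ zero gains and computed $\E[\|\bm X\|_2\mid\bm Y,\bm B]$. That paper then averages over the prior of $\bm B$. The MMSE estimator requires the posterior, which gives a support $S$ a weight proportional to $\exp(\|\bm y_S\|_2^2/(2\sigma^2(1+\sigma^2)))$. In the general model the posterior is normalized by an $n\times n$ permanent. This raises the question of whether an \emph{additive} estimator, one of the form $\text{const}+\sum_jg(Y_j)$, is nearly as good.

Such linearizations have a long history, including H\'ajek's analysis of fixed-size sampling~\cite{hajek} and Zhang's efficiency theory for sums of random variables~\cite{zhang}. The closest result is due to Harchaoui, Liu and Pal~\cite{hlp}. They expand the conditional expectation of a sum given two unordered samples, and their first-order term is the projection used in Theorem~\ref{thm:additive} below. Their theorems are limits for a fixed joint density, under spectral gap and integrability assumptions. Shvets~\cite{shvets} linearizes a one-coordinate conditional expectation for two fixed laws of full support on a finite alphabet. Han and Niles-Weed~\cite{hnw} and Liang and Han~\cite{lh} bound the $\chi^2$ divergence of $\bm Y$ from an i.i.d.\ sample. Their bounds use the $\chi^2$ capacity, but when it is large they are exponential in it and also depend on $n$ or on how nearly singular the laws are. These papers and~\cite{gr} also compare simple and optimal rules for estimating coordinates one at a time. Passing from coordinates to their sum by the Cauchy--Schwarz inequality loses a factor $n$, which is the order of $\Var T$ itself.

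We show that, for bounded residuals or bounded summands, the $\chi^2$ capacity alone controls the loss of the additive estimator, and we find the exact exponent in each case. The bounds hold for every $n$ and do not depend on the number of distinct laws or on the alphabet. The proof constructs a statistic that is close to the error of the additive estimator and has conditional mean zero given $\bm Y$. It adapts three known tools: cycle moves for tables with fixed margins~\cite{ds}, random pivoting from correlation clustering~\cite{acn}, and Bansal's sub-isotropic rounding~\cite{bansal}. We prove the versions that we need.

Throughout, $[n]=\{1,\dots,n\}$, and $C$ denotes absolute constants that may change from line to line. We write $\mmse(U)=\E\Var(U\mid\bm Y)$. The law of $O_i$ is $P_i$, with density $p_i$ relative to a common measure, and
\[
f_i(y)=\E[F_i\mid O_i=y],\qquad w_i=\frac{p_i}{\sum_kp_k},\qquad
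\kappa=\sup_{\lambda}\int\frac{\sum_i\lambda_ip_i^2}{\sum_i\lambda_ip_i}.
\]
The supremum is over probability vectors $\lambda$ on $[n]$, with $0/0=0$. Thus $\kappa-1$ is the $\chi^2$ capacity of $\{P_1,\dots,P_n\}$ in the sense of~\cite{hnw}.

\section{The Additive Estimator and the MMSE}
We begin by identifying the best additive estimator. This is a least squares calculation.

\begin{thm}\label{thm:additive}
In the model~\eqref{eq:model}, let $\bar f=\sum_iw_if_i$, $A_{ik}=\E w_k(O_i)$ and $z_i=\E[F_i-\bar f(O_i)]$. The system $(\bm I_n-\bm A)\bm h=\bm z$ has a solution. With $g=\bar f-\sum_ih_iw_i$, the estimator $\widehat T=\sum_ih_i+\sum_jg(Y_j)$ has the least mean square error among additive estimators, namely
\begin{align}\label{eq:V}
V=\sum_i\E\big(F_i-\bar f(O_i)\big)^2-\bm z^{\top}\bm h .
\end{align}
The residuals $r_i(y)=f_i(y)-g(y)-h_i$ satisfy
\begin{align}\label{eq:center}
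\E r_i(O_i)=0\quad(i\in[n]),\qquad \sum_ip_ir_i=0\quad\text{a.e.}
\end{align}
\end{thm}
\begin{proof}
See Section~\ref{sec:p1}.
\end{proof}

The first term of~\eqref{eq:V} is the MMSE that results when each measurement picks its branch independently and uniformly. The second is the gain from knowing that each branch is used exactly once. Let
\[
G=V-\mmse(T)=\E\big(\E[T\mid\bm Y]-\widehat T\big)^2
\]
be the loss of the additive estimator, and let $\|r\|_\infty=\max_i\|r_i\|_{L^\infty(P_i)}$. The next theorem is our main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following hold in the model~\eqref{eq:model}, for every $n$.
\begin{enumerate}
\item If the residuals are bounded, then $G\le C\kappa^2\|r\|_\infty^2$.
\item If $0\le F_i\le1$ for all $i$, then $G\le C\kappa^3$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:p2}.
\end{proof}

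\begin{rmk}\label{rmk:kappa}
We always have $\kappa\le\int\max_ip_i$. Hence $\kappa$ is at most the number of distinct output laws and at most the alphabet size, but it can be far smaller than both. For instance, let the $P_i$ have arbitrary densities bounded by $2$ on $[0,1]$. Then $\kappa\le2$, although the laws may be linearly independent and pairwise far apart, and some pairs may be mutually singular. For summands in $[0,1]$, formula~\eqref{eq:V} then gives the MMSE up to an absolute constant.
\end{rmk}

\begin{rmk}
Suppose that the $P_i$ depend smoothly on a parameter and that $F_i$ is the score of $O_i$. The score of $\bm Y$ is $\E[T\mid\bm Y]$, so its Fisher information is $\Var T-V+G$. If the average of the $P_i$ does not depend on the parameter, the scores satisfy~\eqref{eq:center} and are their own residuals. For scores bounded by $1$, the Fisher information of $\bm Y$ is then at most $C\kappa^2$, whereas that of the ordered outputs can be $n$.
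\end{rmk}

Neither exponent in Theorem~\ref{thm:main} can be lowered.

\begin{thm}\label{thm:sharp}
\begin{enumerate}
\item For each positive multiple $m$ of $24$ there is a model~\eqref{eq:model} with $\kappa\le m$, $\|r\|_\infty=1/2$ and $G\ge m^2/192$.
\item Let $m\ge3$ and $n\ge5$. The supremum of $G$ over models with $n$ branches, $\kappa\le m$ and $0\le F_i\le1$ lies between $C^{-1}\min\{n,m^3\}$ and $C\min\{n,m^3\}$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:p3}.
\end{proof}

In particular, the loss is uniformly $o(n)$ over the class in the second statement if and only if $m=o(n^{1/3})$. We end the section by returning to the norm.

\begin{thm}\label{thm:norm}
In the model~\eqref{eq:gain}, let $n\ge2$ and $\sigma>0$, and let the gains be arbitrary. Define $\widehat T$ and $V$ using $F_i=X_i^2$. Then
\[
\kappa\le1+\frac{\log(1+\max_ib_i^2/\sigma^2)}{\sqrt{2\pi e}}.
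\]
The mean square error of the estimator $(n+\widehat T)/(2\sqrt n)$ of $\|\bm X\|_2$ exceeds the MMSE by at most $C\kappa^3n^{-1}\log^2n$, and
\[
\Big|\mmse(\|\bm X\|_2)-\frac{V}{4n}\Big|\le C\Big(\frac1{\sqrt n}+\frac{\kappa^3\log^2n}{n}\Big).
\]
\end{thm}
\begin{proof}
See Section~\ref{sec:p4}.
\end{proof}

\begin{rmk}
In the model of~\cite{mukho} we have $\kappa\le2$. If $w$ is the sum of the $w_i$ over the $K$ unit gains, the leading term is
\[
\frac V{4n}=\frac12-\frac{K/n}{2(1+\sigma^2)^2}+\frac{\min_t\E\big[w(Y_1)(1-w(Y_1))(Y_1^2-t)^2\big]}{4(1+\sigma^2)^4}.
\]
The last term is the cost of not knowing the positions. When $K=o(n)$ the MMSE tends to $1/2$, which is also its limit with no measurements.
\end{rmk}

\section{Proof of Theorems}
\subsection{Proof of Theorem~\ref{thm:additive}}\label{sec:p1}
By independence, an additive estimator with the best constant has error
\[
\sum_i\Var\big(F_i-g(O_i)\big)=\min_{\bm h}\sum_i\E\big(F_i-g(O_i)-h_i\big)^2 .
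\]
For fixed $\bm h$, pointwise minimization gives $g=\sum_iw_i(f_i-h_i)$. The sum on the right then equals
\[
\sum_i\E\big(F_i-\bar f(O_i)\big)^2-2\bm z^\top\bm h+\bm h^\top(\bm I_n-\bm A)\bm h .
\]
This quadratic is nonnegative, so it attains its minimum. As $\bm A$ is symmetric, the minimizers are the solutions of $(\bm I_n-\bm A)\bm h=\bm z$. This proves~\eqref{eq:V}, and~\eqref{eq:center} consists of the normal equations for $\bm h$ and $g$. \qed

Each $F_i-f_i(O_i)$ has mean zero given all the outputs and $\tau$. Therefore
\begin{align}\label{eq:G}
G=\E\big(\E[R\mid\bm Y]\big)^2,\qquad R=\sum_ir_i(O_i).
\end{align}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:p2}
\subsubsection{Reduction to a finite alphabet}
We will prove that, for a finite alphabet and $0\le F_i\le1$,
\begin{align}\label{eq:goal}
\|r\|_\infty\le61\kappa,\qquad G\le C\kappa^2(1+\|r\|_\infty).
\end{align}
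This implies the theorem as follows. Quantize the outputs by increasing finite partitions that generate the $\sigma$-field. Quantization does not increase $\kappa$, by data processing, and it does not decrease $V$. Conditional expectations given the quantized $\bm Y$ converge in $L^2$ to those given $\bm Y$. The second statement follows. For the first, we may assume $\|r\|_\infty>0$ and use the summands $\frac12+r_i(O_i)/(2\|r\|_\infty)$. Taking conditional means given the quantized outputs preserves~\eqref{eq:center}, so the quantized models have residuals bounded by $1/2$. Now apply~\eqref{eq:goal} and pass to the limit in~\eqref{eq:G}.

For the rest of the proof the $p_i$ are mass functions and $0\le f_i\le1$. An \emph{edge} is a pair $(i,y)$ with $p_i(y)>0$. Put $u_y=-g(y)$, so that $r_i(y)=f_i(y)+u_y-h_i$. For every $S\subset[n]$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:pack}
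\Big(\sum_y\max_{k\in S}p_k(y)\Big)^2\le|S|\sum_y\frac{\sum_{k\in S}p_k(y)^2}{\sum_{k\in S}p_k(y)}\le\kappa|S|.
\end{align}

\subsubsection{Bounding the residuals}
Let $t$ be a real number distinct from all $h_i$ and $u_y$. An edge $(i,y)$ \emph{crosses} $t$ if $t$ lies between $h_i$ and $u_y$. Suppose that some edge does. By~\eqref{eq:center},
\[
0=\sum_{i,y}p_i(y)r_i(y)\big(\bm1\{u_y>t\}-\bm1\{h_i>t\}\big)\ge\sum_{(i,y)\text{ crossing}}p_i(y)\big(|u_y-h_i|-1\big).
\]
So some branch $k$ has crossing edges whose total contribution to the last sum is nonpositive. One of them has $|u_y-h_k|\le1$, whence $|t-h_k|\le1$. Consequently $\sum_yp_k(y)|u_y-h_k|\le1$ when the sum is restricted to those $u_y$ on the same side of $h_k$ as $t$. Also $|\sum_yp_k(y)(u_y-h_k)|=\E F_k\le1$. The unrestricted sum is therefore at most $3$, and Markov's inequality gives $P_k\{y:|u_y-t|\le7\}\ge1/2$.

If one edge crosses $M$ such levels spaced $15$ apart, we obtain $M$ distinct branches and $M$ disjoint sets of letters. Then~\eqref{eq:pack} gives $(M/2)^2\le\kappa M$, so $M\le4\kappa$. Hence $|u_y-h_i|\le60\kappa$ on every edge, which proves the first part of~\eqref{eq:goal}.

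\subsubsection{A bound in terms of cycles}
Each edge $(i,y)$ gives a positive arc $i\to y$ and a negative arc $y\to i$ of a bipartite directed graph. For either arc $e$, let $\varepsilon_e$ be its sign, and put $p_e=p_i(y)$ and $x_e=\bm1\{O_i=y\}/p_e$. For a simple directed cycle $\gamma$, with positive arcs $\gamma^+$ and negative arcs $\gamma^-$,
\begin{align}\label{eq:cycle}
Z_\gamma=\prod_{e\in\gamma^+}x_e-\prod_{e\in\gamma^-}x_e\qquad\text{satisfies}\qquad\E[Z_\gamma\mid\bm Y]=0 .
\end{align}
Indeed, the two products are the densities of two conditioned laws. These assign the same letters to the same set of branches, possibly in different orders, so they give $\bm Y$ the same distribution.

Call a set of arcs \emph{admissible} if its arcs have the same sign and involve distinct branches. We write $p^E=\prod_{e\in E}p_e$, and similarly for other products. The symbol $\E'$ denotes expectation over auxiliary randomness with finitely many outcomes, independent of the model.

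\begin{lem}\label{lem:cycle}
Consider a random finite multigraph whose arcs $a$ are copies of the arcs above and carry numbers $c_a,\ell_a>0$. Suppose it has a family of simple cycles $\gamma$ with weights $\lambda_\gamma\ge0$ such that $\sum_{\gamma\ni a}\lambda_\gamma=c_a\ell_a$ for every $a$. Assume that
\begin{enumerate}
\item[(a)] $\E'\sum_a\varepsilon_ac_a\ell_ax_a=R$;
\item[(b)] in every outcome, $\sum_a\ell_a\le\Lambda$, and $\sum_{a\in\gamma}\ell_a\le\Delta$ for each cycle of the family;
\item[(c)] $\E'\prod_{e\in E}\big(\sum_{a\text{ copy of }e}c_a\big)\le\alpha^{|E|}\,|E|!\,p^E$ for every admissible $E$.
\end{enumerate}
Then $G\le4\alpha^2\Delta\Lambda$.
\end{lem}
\begin{proof}
Replacing $(c_a,\ell_a)$ by $(c_a/\alpha,\alpha\ell_a)$, we may take $\alpha=1$. Put $\omega_\gamma=\sum_{a\in\gamma}1/c_a$, so that $\sum_\gamma\lambda_\gamma\omega_\gamma\le\Lambda$. Call $\gamma$ light if $\omega_\gamma\le1/2$, and heavy otherwise. Let $Z=\E'\sum_{\gamma\text{ light}}\lambda_\gamma Z_\gamma$. By~\eqref{eq:G} and~\eqref{eq:cycle}, $G\le\E(R-Z)^2$.

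For an admissible set $S$ of copies, define
\[
\beta(S)=\sum_{\text{heavy }\gamma\supset S}\lambda_\gamma\quad(|S|=1),\qquad
\beta(S)=-\sum_{\text{light }\gamma\supset S}\lambda_\gamma\quad(|S|\ge2).
\]
Let $\bar x=x-1$. Every cycle has equally many arcs of each sign, so (a) also holds with $\bar x$ in place of $x$. Expanding each $Z_\gamma$ in $\bar x$ gives
\[
R-Z=\sum_{E\text{ positive}}v_E\bar x^E-\sum_{E\text{ negative}}v_E\bar x^E,\qquad v_E=\E'\sum_{S\mapsto E}\beta(S).
\]
Here $E$ is nonempty and admissible, and $S\mapsto E$ means that $S$ consists of one copy of each arc of $E$.

Monomials $\bar x^E$ involving different sets of branches are orthogonal. Within branch $i$, the covariance matrix of the $x_e$ is $\diag(1/p_i(y))-\bm1\bm1^\top\preceq\diag(1/p_i(y))$. Taking tensor products gives $\E(R-Z)^2\le2\sum_Ev_E^2/p^E$. By the Cauchy--Schwarz inequality and (c),
\[
v_E^2\le\Big(\E'\sum_{S\mapsto E}c^S\Big)\Big(\E'\sum_{S\mapsto E}\frac{\beta(S)^2}{c^S}\Big)\le|E|!\,p^E\,\E'\sum_{S\mapsto E}\frac{\beta(S)^2}{c^S}.
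\]
Hence $G\le2\E'\sum_S|S|!\,\beta(S)^2/c^S$. Note that $|\beta(S)|\le c_a\ell_a$ for each $a\in S$. The singletons therefore contribute to this sum at most
\[
\Delta\sum_{\text{heavy}}\lambda_\gamma\le2\Delta\sum_{\text{heavy}}\lambda_\gamma\omega_\gamma .
\]
For $|S|=s\ge2$, the factor $s!$ turns the sum into one over ordered tuples $(a_1,\dots,a_s)$. Bound one factor $|\beta(S)|$ by $c_{a_1}\ell_{a_1}$ and expand the other. The result is at most $\Delta\sum_{\text{light}}\lambda_\gamma\omega_\gamma^{s-1}$, whose sum over $s\ge2$ is at most $2\Delta\sum_{\text{light}}\lambda_\gamma\omega_\gamma$. The whole sum is thus at most $2\Delta\Lambda$.
\end{proof}

We will construct such a multigraph with $\alpha\le C$, $\Delta\le C\kappa$ and $\Lambda\le C\kappa(1+\|r\|_\infty)$. We first write $R$ as a flow, then send the flow through a small random set of hubs, and finally thin it using the following lemma, which is proved in~\ref{app}.

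\begin{lem}\label{lem:round}
Let $\bm c$ be a nonnegative vector, and fix $d$ linear functionals. There is a nonnegative random vector $\bm c'$, taking finitely many values, on which these functionals have the same values as on $\bm c$. It has at most $16(d+1)$ nonzero coordinates, and
\[
\E'\bm c'=\bm c,\qquad \E'\prod_{j\in S}c'_j\le2^{|S|}\prod_{j\in S}c_j\quad\text{for every set $S$ of coordinates.}
\]
\end{lem}

\subsubsection{Transitions and cells}
A \emph{transition} is a path $i\to y\to k$ with $r_i(y)>r_k(y)$. Its \emph{weight} is $p_i(y)w_k(y)=p_k(y)w_i(y)$, and its \emph{length} is
\begin{align}\label{eq:length}
\ell=r_i(y)-r_k(y)\le1+h_k-h_i .
\end{align}
Its \emph{flow} is its weight times its length. By~\eqref{eq:center}, the net flow from $i$ to $y$ is
\begin{align}\label{eq:net}
p_i(y)\sum_kw_k(y)\big(r_i(y)-r_k(y)\big)=p_i(y)r_i(y).
\end{align}
Summing over $y$ shows that the incoming and outgoing flows at $i$ have a common value $\Phi_i$, and that $\E|r_i(O_i)|\le2\Phi_i$.

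The transitions that start or end at $i$ have total weight at most $1$. Those of length less than $\Phi_i$ therefore carry total flow at most $\Phi_i$, counting both directions. So we can fractionally match the incoming flow with the outgoing flow in such a way that every matched pair contains a transition of length at least $\Phi_i$.

Give each matched pair a \emph{label} consisting of a scale and a direction. The \emph{scale} $D\in\{1,2,4,\dots\}$ is the least value that is at least both lengths. The \emph{direction} records whether the incoming or the outgoing transition is longer, with ties broken arbitrarily. Note that $D\ge\Phi_i$. Split each transition into parallel transitions, dividing its weight, so that each has one label at its start and one at its end. The flow is then balanced at each branch separately for each label.

A \emph{cell} consists of a label, of scale $D$ say, and an interval $[jD/8,(j+1)D/8)$ with $j\in\mathbb Z$. Its members are the branches $i$ at which this label occurs and for which $h_i$ lies in the interval. For a member $i$, let $\theta_i>0$ be the total weight of the transitions with this label at $i$. For each $i$, the numbers $\theta_i$ sum to at most $1$ over all cells.

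\subsubsection{Random hubs}
Treat the cells one after another, as follows. Start with $q_i=p_i$ for every member $i$, and call $i$ active while $\sum_yq_i(y)>1/2$. At step $t$, choose an active \emph{pivot} $k_t$ with probability proportional to $\theta_{k_t}$, and let $\mu_t$ be the current $q_{k_t}$. For each active $i$, set
\[
m_t(i,y)=\min\{q_i(y),\mu_t(y)\}
\]
and subtract this from $q_i(y)$. For all other $i$, set $m_t(i,y)=0$. The pivot becomes inactive, and we move to the next cell when no member is active. The steps are numbered consecutively across cells and are called \emph{hubs}.

For a member $i$ of a cell, normalize $m_t(i,y)$ to a probability distribution $\nu_i(t,y)$ on pairs consisting of a hub of that cell and a letter. At least half the mass of $p_i$ has been subtracted, so
\begin{align}\label{eq:nu}
\nu_i(t,y)\le2m_t(i,y)\le2\mu_t(y),\qquad\sum_{t\text{ in the cell}}\nu_i(t,y)\le2p_i(y).
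\end{align}
Define the loads $L_t(y)=\sum_i\theta_im_t(i,y)$ and $L(k,y)=\sum_{t:k_t=k}L_t(y)$, where $\theta$ refers to the cell of $t$.

\begin{lem}\label{lem:hubs}
In every outcome there are at most $C\kappa$ hubs of each scale. For distinct branches $i_1,\dots,i_s$ and any letters $y_1,\dots,y_s$,
\begin{align}\label{eq:load}
\E'\prod_{j=1}^sL(i_j,y_j)\le s!\prod_{j=1}^sp_{i_j}(y_j).
\end{align}
\end{lem}
\begin{proof}
By induction, an active member has $q_i=(p_i-\max_kp_k)_+$, where $k$ ranges over the earlier pivots of the cell. So within a cell, $\sum_t\mu_t=\max_tp_{k_t}$.

Fix a label of scale $D$, and suppose that its cells have $M$ hubs in all. Their pivots are distinct. Each $\mu_t$ has mass greater than $1/2$. Since $\E|r_k(O_k)|\le2D$ for each pivot $k$, Markov's inequality shows that $\mu_t$ gives mass at least $1/4$ to $\{y:|u_y-h_{k_t}|\le9D\}$. For a fixed $y$, this condition can hold in at most $145$ of the cells. By~\eqref{eq:pack},
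\[
M/4\le145\sum_y\max_tp_{k_t}(y)\le145\sqrt{\kappa M}.
\]
Each scale has two labels, so the first claim follows.

If $k$ is active at step $t$, the symmetry of the minimum gives
\[
\E'\big[\bm1\{k_t=k\}L_t(y)\mid\text{past}\big]
=\frac{\theta_k\sum_{i\text{ active}}\theta_i\min\{q_i(y),q_k(y)\}}{\sum_{i\text{ active}}\theta_i}
=\theta_k\,\E'\big[m_t(k,y)\mid\text{past}\big].
\]
Within each cell $\sum_tm_t(k,y)\le p_k(y)$, and the $\theta_k$ sum to at most $1$. Thus, given any history, the expected future contribution to $L(k,y)$ is at most $p_k(y)$. Distinct branches receive their contributions at distinct steps. As in Kac's moment formula, split the product in~\eqref{eq:load} according to the $s!$ orders of these steps, and take conditional expectations from the last step backwards. Each order contributes at most $\prod_jp_{i_j}(y_j)$.
\end{proof}

\subsubsection{Routes and their thinning}
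Condition on the pivots. Extend each transition $i\to y\to k$ to \emph{routes}
\begin{align}\label{eq:route}
\pi:\qquad k_t\to y'\to i\to y\to k\to y''\to k_{t'},
\end{align}
where $t$ is a hub of the cell at its start and $t'$ is a hub of the cell at its end. The weight $c_\pi$ is the weight of the transition times $\nu_i(t,y')\nu_k(t',y'')$. We keep only routes of positive weight. The length $\ell_\pi$ is that of the transition.

The flow is balanced at every member of every cell. Hence the flows $c_\pi\ell_\pi$, regarded as going from $t$ to $t'$, are balanced at every hub. For the same reason, the signed contributions of the first two and last two arcs of the routes cancel. By~\eqref{eq:net},
\begin{align}\label{eq:unbiased}
\sum_\pi c_\pi\ell_\pi\sum_{e\in\pi}\varepsilon_ex_e=R,
\end{align}
where arcs are counted with multiplicity.

Let $2^J$ be the least power of two that is at least $\max\{1,2\|r\|_\infty\}$. Put a route in class $0$ if $\ell_\pi\le1$, and in class $j\ge1$ if $2^{j-1}<\ell_\pi\le2^j$. Both hubs of a route of class $j$ have scale between $2^j$ and $2^J$. By Lemma~\ref{lem:hubs}, the number $H_j$ of hubs with these scales is at most $C\kappa(J-j+1)$. For the route~\eqref{eq:route}, define
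\[
W_\pi=\frac{\mu_t(y')}{L_t(y')}+\frac{\mu_{t'}(y'')}{L_{t'}(y'')}+w_i(y)+w_k(y).
\]
By~\eqref{eq:nu}, the routes with a given $(t,y')$ have total weight at most $2L_t(y')$, and likewise at the other end. Therefore
\[
\sum_{\pi\text{ in class }j}c_\pi W_\pi\le4H_j+\sum_{k,y}p_k(y)w_k(y)\le4H_j+\kappa .
\]
Splitting routes into parallel routes where necessary, divide class $j$ into at most $\lceil4H_j+\kappa\rceil$ groups, each with $\sum c_\pi W_\pi\le1$.

Apply Lemma~\ref{lem:round} to each class independently. The functionals to be preserved are the net flow of the class at each of the $H_j$ hubs and the sum $\sum c_\pi W_\pi$ over each group. We obtain weights $c'_\pi$ such that the flows $c'_\pi\ell_\pi$ are balanced at every hub, and
\begin{align}\label{eq:thin}
c'_\pi W_\pi\le1,\qquad\sum_{\pi:\,c'_\pi>0}\ell_\pi\le C\kappa\sum_{j=0}^J2^j(J-j+1)\le C\kappa(1+\|r\|_\infty).
\end{align}

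\subsubsection{Verifying the hypotheses of Lemma~\ref{lem:cycle}}
Each route with $c'_\pi>0$ contributes its own copies of its six arcs, with $c_a=c'_\pi$ and $\ell_a=\ell_\pi$. Decompose the balanced flow between hubs into cycles that visit no hub twice. Each of these is a closed walk in the bipartite multigraph, which we split into simple cycles of the same weight. This gives the required family of cycles. Hypothesis (a) follows from~\eqref{eq:unbiased}, since $c'_\pi$ has conditional mean $c_\pi$.

For (b), the bound on $\Lambda$ follows from~\eqref{eq:thin}. To bound $\Delta$, consider a cycle of hubs whose routes have lengths $\ell_1,\ell_2,\dots$, indexed cyclically. Let $D_j$ be the scale of the hub between routes $j$ and $j+1$. The end of transition $j$ and the start of transition $j+1$ belong to one cell, so their values of $h$ differ by at most $D_j/8$. Summing~\eqref{eq:length} around the cycle gives
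\[
\sum_j\ell_j\le\sum_j(1+D_j/8).
\]
Suppose that $D_j\ge16$. Depending on the direction in its label, either all transitions ending in that cell or all transitions starting in it are longer than $D_j/2$. Hence $1+D_j/8\le\frac38(\ell_j+\ell_{j+1})$. There are at most $C\kappa$ hubs with $D_j\le8$, and each contributes at most $2$. Thus $\sum_j\ell_j\le\frac34\sum_j\ell_j+C\kappa$, and we may take $\Delta=C\kappa$.

It remains to check (c). We treat positive arcs; the argument for negative arcs is the same with routes read backwards. The positive arcs of~\eqref{eq:route} occupy three \emph{positions}, specified by $(t,y')$, $(i,y)$ and $(k,y'')$. Associate with these the numbers
\[
Q_1=L_t(y'),\qquad Q_2=p_i(y),\qquad Q_3=p_k(y'').
\]
Fix the specifications for a nonempty set $B$ of positions. Use~\eqref{eq:nu} and the fact that the transitions at a branch have total weight at most $1$. The routes that agree with these specifications then have total weight at most
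\[
\begin{array}{c|c@{\qquad\qquad}c|c}
B&\text{bound}&B&\text{bound}\\\hline
\{1\}&2Q_1&\{1,2\}&2\mu_t(y')Q_2\\
\{2\}&Q_2&\{1,3\}&4\mu_t(y')Q_3\\
\{3\}&2Q_3&\{2,3\}&2w_k(y)Q_2Q_3\\
&&\{1,2,3\}&4\mu_t(y')w_k(y)Q_2Q_3 .
\end{array}
\]
Since $W_\pi\ge\mu_t(y')/Q_1$ and $W_\pi\ge w_k(y)$, in all seven cases the sum over these routes satisfies
\begin{align}\label{eq:block}
\sum_\pi c_\pi W_\pi^{1-|B|}\le4\prod_{b\in B}Q_b .
\end{align}

Let $E$ be an admissible set of $s$ positive arcs. Expanding the product in (c) assigns a position and a route to each arc. There are at most $3^s$ assignments of positions. Fix one, and let $E_1$ be the set of arcs in position $1$. Partition $E$ into blocks of arcs that share a route. The arcs of a block have distinct positions. The partition is determined by pointing each arc outside $E_1$ to the arc of least position in its block, so there are at most $s^{s-|E_1|}$ partitions.

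By~\eqref{eq:thin}, a block $B$ on route $\pi$ contributes $(c'_\pi)^{|B|}\le c'_\pi W_\pi^{1-|B|}$. Different blocks use different routes, so the product bound of Lemma~\ref{lem:round} applies. Sum over routes using~\eqref{eq:block}, and then over the possible hubs of the arcs in $E_1$. Given the pivots, the expected contribution of one partition is at most
\[
8^s\,p^{E\setminus E_1}\prod_{e\in E_1}L(e).
\]
By~\eqref{eq:load}, the mean of this quantity is at most $8^s|E_1|!\,p^E$. The left side of (c) is therefore at most $24^ss^sp^E\le(24e)^ss!\,p^E$, so (c) holds with $\alpha=24e$.

Lemma~\ref{lem:cycle} now gives $G\le C\kappa^2(1+\|r\|_\infty)$. This completes the proof of~\eqref{eq:goal} and of the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:p3}
\subsubsection{The quadratic lower bound}
Take the alphabet $\mathbb Z/m\mathbb Z$. For each letter $a$, take $m/24$ branches with output uniform on $\{a,a+1\}$, and let the summand indicate the output $a+1$. Then $n=m^2/24$ and $\kappa\le m$. The functions $f_i-1/2$ satisfy~\eqref{eq:center}, so they are the residuals, and $V=n/4$.

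The sum of the outputs reveals $T$ modulo $m$. Estimate $T$ by an integer in this residue class that is nearest to $n/2$. Put $U=T-n/2$. The error is zero if $|U|<m/2$, and it is at most $2|U|$ otherwise. Since $T$ is binomial, $\E U^4\le3n^2/16$, and so
\[
\mmse(T)\le16\,\E U^4/m^2\le3n^2/m^2=n/8 .
\]
Hence $G\ge n/8=m^2/192$.

\subsubsection{The cubic lower bound}
The upper bound in the second statement follows from Theorem~\ref{thm:main} and $G\le\Var T\le n/4$. For the lower bound, put $l=\lfloor\min\{(m-1)/2,(n/5)^{1/3}\}\rfloor\ge1$. Use the letters $0,1,\dots,l$ and $v_1,\dots,v_l$, so that $\kappa\le m$. The branches are as follows.
\begin{itemize}
\item For each $j\in[l]$, there are $3l^2$ branches with output uniform on $\{j-1,j\}$. The summand indicates the output $j$.
\item For each $j\in[l]$, there are two branches with summand $0$. The first outputs $v_j$ if $\xi_j=1$ and $0$ otherwise. The second outputs $l$ if $\eta_j=1$ and $v_j$ otherwise. The variables $\xi_j,\eta_j$ are independent Bernoulli$(1/4)$.
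\item The remaining branches have output $0$ and summand $0$.
\end{itemize}
The error of an additive estimator with the best constant is
\[
\frac{3l^2}4\sum_j\big(1-g(j)+g(j-1)\big)^2+\frac3{16}\sum_j\Big[\big(g(v_j)-g(0)\big)^2+\big(g(l)-g(v_j)\big)^2\Big].
\]
Given $x=g(l)-g(0)$, its minimum is $\frac{3l}4(l-x)^2+\frac{3l}{32}x^2$. Minimizing over $x$ gives $V=l^3/12$.

Now give the letter $j$ the value $j$, and each $v_j$ the value $l/2$. The total value of the outputs is observed, and up to a constant it equals $T+\frac l2\sum_j(\xi_j+\eta_j)$. The number of occurrences of $v_j$ reveals $\xi_j-\eta_j$. Therefore
\[
\mmse(T)\le\frac{l^3}4\,\E\Var(\xi_1+\eta_1\mid\xi_1-\eta_1)=\frac{l^3}4\cdot\frac9{40}.
\]
It follows that $G\ge13l^3/480\ge C^{-1}\min\{n,m^3\}$. \qed

\subsection{Proof of Theorem~\ref{thm:norm}}\label{sec:p4}
The laws $P_i$ are centered Gaussians with variances in $[s_0,s_1]$, where $s_0=\sigma^2$ and $s_1=\sigma^2+\max_ib_i^2$. The upper envelope of all such densities has total integral $1$ over $\{y^2\le s_0\}\cup\{y^2\ge s_1\}$, and it equals $(2\pi e)^{-1/2}/|y|$ in between. The bound on $\kappa$ follows from Remark~\ref{rmk:kappa}.

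By~\eqref{eq:G}, $\sqrt G$ is a seminorm of $(F_1,\dots,F_n)$, and always $G\le\sum_i\Var F_i$. Write
\[
X_i^2=\min\{X_i^2,2\log n\}+(X_i^2-2\log n)_+ .
\]
As $\mathbb P(X_i^2>x)\le e^{-x/2}$, the second term has second moment at most $8/n$. Applying Theorem~\ref{thm:main} to the first term, after rescaling, gives $G\le C\kappa^3\log^2n$ for $T=\|\bm X\|_2^2$. Next,
\[
\|\bm X\|_2=\frac{n+T}{2\sqrt n}-\rho,\qquad\rho=\frac{(\sqrt T-\sqrt n)^2}{2\sqrt n},\qquad
\E\rho^2\le\frac{\E(T-n)^4}{4n^3}=\frac{3(n+4)}{n^2}\le\frac9n .
\]
The excess error of $(n+\widehat T)/(2\sqrt n)$ is its mean square distance from $\E[\|\bm X\|_2\mid\bm Y]$, which is at most $G/(2n)+18/n$. Finally, $\sqrt{\mmse(\cdot)}$ is a seminorm, so
\[
\Big|\sqrt{\mmse(\|\bm X\|_2)}-\sqrt{(V-G)/(4n)}\Big|\le3/\sqrt n .
\]
Since $V\le\Var T=2n$, the last claim follows. \qed

\section{Conclusion}
For independent measurements with known laws and unknown order, we have bounded the loss of the best additive estimator of a sum in terms of the $\chi^2$ capacity alone. In the worst case the loss is of order $\kappa^2$ for bounded residuals and of order $\kappa^3$ for bounded summands, however large $n$ is. This yields a single-letter approximation to the MMSE of the Gaussian norm under arbitrary randomly ordered gains, of which randomly missing entries are one case. We have not optimized the absolute constants, and we do not claim that the error terms in Theorem~\ref{thm:norm} are sharp.

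\appendix
\section{Proof of Lemma~\ref{lem:round}}\label{app}
The perturbations used here are the sub-isotropic steps of~\cite{bansal}, and the first step below is a form of Theorem~2.5 stated there. Put $m=d+1$.

\emph{Step 1: a covariance matrix.} Let $\mathcal W\subset\mathbb R^q$ be a subspace of dimension at least $q-m>0$, and put $\eta=q/(q-m)$. We claim that some nonzero $\bm U\succeq0$ with range in $\mathcal W$ satisfies $\bm U\preceq\eta\diag\bm U$.

Suppose not. As $\bm U$ runs over the positive semidefinite matrices of trace $1$ with range in $\mathcal W$, the matrices $\bm U-\eta\diag\bm U$ form a compact convex set disjoint from the negative semidefinite cone. Separation gives $\bm M\succeq0$ such that $\bm\xi^\top\bm M\bm\xi>\eta\,\bm\xi^\top(\diag\bm M)\bm\xi$ for all nonzero $\bm\xi\in\mathcal W$. Adding a small multiple of the identity, we may assume that $\bm M$ has positive diagonal. Rescaled to have unit diagonal, $\bm M$ is positive semidefinite with trace $q$ and has $q-m$ eigenvalues greater than $\eta$. This is impossible.

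\emph{Step 2: one round.} Suppose that $\bm c$ has $N>16m$ nonzero coordinates, and ignore the others. Let $\mathcal U$ be the set of $\bm u\in[0,2]^N$ such that $\sum_ju_j=N$ and $(u_jc_j)_j$ preserves the $d$ functionals. Put $\beta=1-4m/N$. Consider the laws on $\mathcal U$ with
\[
\E'\bm u=\bm1,\qquad\E'\prod_{j\in S}u_j^\beta\le1\quad\text{for all }S.
\]
The point mass at $\bm1$ is one of them. By compactness and Carath\'eodory's theorem, some finitely supported law maximizes $\E'\|\bm u\|_2^2$ among them.

Suppose that an atom $\bm u$ of this law has $q>N/4$ coordinates in $(0,2)$. Let $\mathcal W$ consist of the vectors $\bm\xi$, supported on these coordinates, for which $(u_j\xi_j)_j$ solves the homogeneous versions of the $m$ equations defining $\mathcal U$. Take $\bm U$ from Step~1, and let $\bm\xi$ be $\bm U^{1/2}$ applied to a vector of independent uniform signs. Replace the atom by the random point $(u_j(1+\epsilon\xi_j))_j$, which lies in $\mathcal U$ for small $\epsilon>0$. For each $S$,
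\[
\E'\prod_{j\in S}(1+\epsilon\xi_j)^\beta=1+\frac{\epsilon^2}2\Big(\beta^2\sum_{j,k\in S}U_{jk}-\beta\sum_{j\in S}U_{jj}\Big)+O(\epsilon^3).
\]
If $\sum_{j\in S}U_{jj}=0$, the left side is exactly $1$. Otherwise the bracket is negative, because $\beta\eta<1$. So for small $\epsilon$ all the constraints still hold, while $\E'\|\bm u\|_2^2$ strictly increases. This contradicts maximality.

Every atom thus has at most $N/4$ coordinates in $(0,2)$. It has at most $N/2$ coordinates equal to $2$, so at most $3N/4$ are nonzero. Moreover $u_j\le2^{1-\beta}u_j^\beta$, which gives $\E'\prod_{j\in S}u_j\le2^{4m|S|/N}$.

\emph{Step 3: iteration.} Replace $\bm c$ by $(u_jc_j)_j$, and repeat until at most $16m$ coordinates are nonzero. The mean and the functionals are preserved. Let $\vartheta(N)=\max\{0,1-12m/N\}$. This function is nondecreasing, and $\vartheta(3N/4)+4m/N=\vartheta(N)$ for $N>16m$. Induction on $N$ gives
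\[
\E'\prod_{j\in S}c'_j\le2^{\vartheta(N)|S|}\prod_{j\in S}c_j\le2^{|S|}\prod_{j\in S}c_j,
\]
as required. \qed

\end{document}
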